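# Separable Piecewise Linear Optimization: A Short Proof for the Lifted Convexity Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Zhao and de Farias on *lifted convexity inequalities* for the separable piecewise linear optimization knapsack polytope. It covers both parts of their theorem: validity for knapsacks with coefficients of either sign, and a sufficient facet condition for knapsacks with positive coefficients in which each variable can reach its upper bound. For the latter knapsacks we show that their condition is also necessary.

Keywords: piecewise linear optimization, knapsack problem, special ordered set, facet, superadditivity

## 1 Introduction

A piecewise linear function of one variable is commonly modeled by writing its argument as a convex combination of two adjacent breakpoints [1, 2]. Doing so for every variable of a knapsack constraint, and taking the convex hull of the feasible weights, gives the *piecewise linear optimization knapsack polytope* $P$. Inequalities valid for $P$ serve as cuts in separable piecewise linear optimization.

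Zhao and de Farias [10, Theorem 1] found a large family of such inequalities, together with a sufficient condition for them to define facets. They argue directly with the weights. For validity they partition the variables, establish an auxiliary inequality, and combine three chains of estimates. For the facet statement they construct one tight point per coordinate, through a long case distinction, and then examine the linear independence of these points.

Here we read a linear form in the weights as a sum of piecewise linear functions of one variable. Validity then follows from one chain of inequalities for the positive part. The facet condition acquires a geometric meaning: it forces a certain function to have no kinks on an interval at whose ends it vanishes. We compute no weights, check no list of points for independence, and use no earlier result about $P$.

Section 2 gives credits and notation. Section 3 proves the theorem of Zhao and de Farias. It then shows that their facet condition is necessary, under the same assumptions on the knapsack, and derives the validity of their second family. Section 4 treats semi-continuous variables, and Section 5 poses two questions. The proof of Theorem 1 needs only Section 2.

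## 2 Previous Work, Assumptions, and Notation

Let $N=\{1,\dots,n\}$ be partitioned into $N^+$ and $N^-$, and let $K=\{1,\dots,T\}$. Each $i\in N$ has *breakpoints* $0=a_i^0<a_i^1<\dots<a_i^T$, and we call the intervals $[a_i^{k-1},a_i^k]$ its *segments*. For $\lambda\in\mathbb R^{nT}$ put
$$y_i=\sum_{k\in K}a_i^k\lambda_i^k,\qquad \lambda_i^0=1-\sum_{k\in K}\lambda_i^k .$$
Let $S$ consist of all $\lambda$ such that
$$\sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\le b \tag{1}$$
and, for each $i$, the vector $(\lambda_i^0,\dots,\lambda_i^T)$ is nonnegative and vanishes outside two consecutive positions. The last requirement combines the nonnegativity, convexity and SOS2′ constraints of [5, 10]. We study $P=\operatorname{conv}(S)$.

For statements about facets we need a standing assumption of [10], numbered (11) there. When $N^-=\emptyset$ it reads
$$a_i^T\le b\quad\forall i\in N. \tag{2}$$

A *grid function* for $i$ is a function $h_i$ on $[0,a_i^T]$ that is affine on each segment and has $h_i(0)=0$. Its values at $a_i^1,\dots,a_i^T$ are arbitrary and determine it. Every $y_i\in[0,a_i^T]$ is a convex combination of adjacent breakpoints with a unique weight vector. We may therefore identify $S$ with the set of $y\in\prod_i[0,a_i^T]$ that satisfy (1). By linear interpolation,
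$$\sum_{i\in N}\sum_{k\in K}h_i(a_i^k)\,\lambda_i^k=\sum_{i\in N}h_i(y_i)\quad\forall\lambda\in S. \tag{3}$$
Thus, on $S$, *linear forms in $\lambda$ are sums of grid functions*. We write $t^+=\max\{t,0\}$, and call a point of $S$ *tight* if it satisfies the inequality under discussion at equality.

The study of $P$ goes back to Keha, de Farias and Nemhauser [5], whose lifted convexity inequalities are generalized in [10]. The only earlier proof of Theorem 1 that we know is that of Zhao and de Farias. Our numbering and comparisons refer to their preprint [10]; we have not examined the text of the journal version [11].

The ingredients of our argument are classical. Identity (3) is the basis of the convex combination model [1, 2]. The function $(t-c)^+$, with $c$ a residual capacity, gives the coefficients of Weismantel's weight inequalities for the 0/1 knapsack polytope [8], and our chain (8) is a continuous analogue of them. Lifting by superadditive functions was developed by Wolsey [9] and Gu et al. [4], and for nonlinear sets by Richard and Tawarmalani [7]. Proving a facet by finding all equations of its tight points is standard [6]. Using those equations to force a function to be affine is in the spirit of Gomory and Johnson [3]. Our contribution is to apply these ideas to $P$.

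## 3 Lifted Convexity Inequalities

Fix $j\in N^+$ and $m_i\in K\cup\{0\}$ for each $i\in N^-$, and let $b'=b+\sum_{i\in N^-}a_i^{m_i}$. Fix $s\in K$ with $a_j^s<b'$, and put
$$a=a_j^s,\qquad c=b'-a>0,\qquad M=N^+-\{j\},\qquad I=\{i\in M: a_i^T>c\}.$$
For $i\in I$ define $k_i\in K$ by $a_i^{k_i-1}\le c<a_i^{k_i}$. Let
$$\alpha_i^k=0\ \text{ for } k<k_i-1,\qquad \alpha_i^k=\frac{a_i^k-c}{a}\ \text{ for } k>k_i .$$
For the two remaining indices choose, separately for each $i\in I$, one of the following rules.

* **(A)** $\alpha_i^k=0$ for $k\in\{k_i-1,k_i\}$. This is allowed when $a_i^{k_i-1}<c$.
* **(B)** $\alpha_i^k=(a_i^k-c)/a$ for $k\in\{k_i-1,k_i\}$. This is allowed when $k_i>1$.

These are exactly the coefficients of [10, Theorem 1]. Its three cases are those in which both rules, only (B), or only (A) are allowed, and its set $N_1^-$ is $\{i\in N^-:m_i\ge1\}$. Its hypothesis $I\ne\emptyset$ will not be needed.

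**Theorem 1 (Zhao and de Farias [10])** *The inequality*
$$\frac1a\sum_{k=1}^{s-1}a_j^k\lambda_j^k+\sum_{k=s}^T\lambda_j^k+\sum_{i\in I}\sum_{k\in K}\alpha_i^k\lambda_i^k-\sum_{i\in N^-}\sum_{k=m_i+1}^T\frac{a_i^k-a_i^{m_i}}{a}\lambda_i^k\le1 \tag{4}$$
*is valid for $P$. It defines a facet if $N^-=\emptyset$, (2) holds, and for every $k\in\{1,\dots,s-1\}$ there are $q\in I$ and $p\in\{k_q,\dots,T\}-\{1\}$ with*
$$a_q^{p-1}<b-a_j^k<a_q^p\quad\text{and}\quad\alpha_q^{p-1}=\frac{a_q^{p-1}-c}{a}. \tag{5}$$
□

An instance taken from [10, Example 2] illustrates the notation.

**Example 1** Let $N=N^+=\{1,2,3,4\}$ and $b=10$, with positive breakpoints $(2,6,8)$, $(3,7,10)$, $(4,8,10)$ and $(5,7,9)$. Take $j=s=2$, so that $a=7$, $c=3$, $k_1=2$ and $k_3=k_4=1$. With rule (B) for $i=1$, inequality (4) multiplied by 7 is
$$(-\lambda_1^1+3\lambda_1^2+5\lambda_1^3)+(3\lambda_2^1+7\lambda_2^2+7\lambda_2^3)+(5\lambda_3^2+7\lambda_3^3)+(4\lambda_4^2+6\lambda_4^3)\le7 .$$
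On $S$ the second bracket equals $\min\{y_2,7\}$, and each other bracket is at most the corresponding $(y_i-3)^+$. The number $b-a_2^1=7$ is interior to the segment $[6,8]$ of $y_1$, on which the first bracket equals $y_1-3$. This is (5), so we have a facet. □

**Proof of Theorem 1** Let $\varphi(t)=(t-c)^+$. For $i\in I$ let $f_i$ be the grid function with $f_i(a_i^k)=a\alpha_i^k$, and for $i\in M-I$ let $f_i=0$. Multiply (4) by $a$ and apply (3). The terms of $j$ become $\min\{y_j,a\}=a-(a-y_j)^+$, so on $S$ inequality (4) reads
$$\sum_{i\in M}f_i(y_i)\le(a-y_j)^++\sum_{i\in N^-}(y_i-a_i^{m_i})^+. \tag{6}$$

For $i\in M$ let $E_i=\{t\in[0,a_i^T]:f_i(t)=\varphi(t)\}$. We first observe that
$$f_i\le\varphi,\ \text{ and a grid function for } i \text{ that vanishes on } E_i \text{ is zero.} \tag{7}$$
If $i\notin I$, then $f_i=\varphi=0$ on all of $[0,a_i^T]$. If $i\in I$, let $J=[a_i^{k_i-1},a_i^{k_i}]$. On $J$ the function $f_i$ is $0$ under (A) and $t-c$ under (B), and at the breakpoints outside $J$ it equals $\varphi$. Since $\varphi$ is affine on every segment other than $J$, we get $f_i\le\varphi$. The set $E_i$ contains the breakpoints outside $J$ and a subinterval of $J$ of positive length, namely $[a_i^{k_i-1},c]$ under (A) and $[c,a_i^{k_i}]$ under (B). This gives (7).

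*Validity.* Every point of $S$ satisfies
$$\sum_{i\in M}f_i(y_i)\le\sum_{i\in M}(y_i-c)^+\le\Big(\sum_{i\in M}y_i-c\Big)^+\le(a-y_j)^++\sum_{i\in N^-}(y_i-a_i^{m_i})^+. \tag{8}$$
The first step is (7). The second holds because $c$ and the $y_i$ are nonnegative. The third holds because (1) can be written as $\sum_{i\in M}y_i-c\le(a-y_j)+\sum_{i\in N^-}(y_i-a_i^{m_i})$. Hence (4) holds on $S$, and so on $P$.

*Facet.* Now $N^-=\emptyset$ and $b=a+c$. The origin lies in $P$ and is not tight, so it suffices to show that the tight points $\lambda$ span $\mathbb R^{nT}$. By (3), we must show that if a sum $\sum_i h_i(y_i)$ of grid functions vanishes at all tight points, then every $h_i$ is zero.

Consider the following points, whose unlisted coordinates are $0$:

* $y_j=t$, where $t\in[a,a_j^T]$;
* $y_i=t$ and $y_j=a-\varphi(t)=\min\{a,b-t\}$, where $i\in M$ and $t\in E_i$.

They lie in $S$ by (2), and they satisfy (6) at equality. Therefore
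$$h_j=0\ \text{ on }[a,a_j^T],\qquad h_i(t)=-h_j(a-\varphi(t))\quad\forall i\in M,\ t\in E_i. \tag{9}$$

Let $1\le k<s$, and take $q,p$ from (5). Then $f_q(t)=t-c$ on $[a_q^{p-1},a_q^p]$. Indeed, (5) gives this at the left end. At the right end it holds by definition, because for $p=k_q$ condition (5) excludes rule (A). The number $b-a_j^k$ is interior to this segment and exceeds $c$. So every $t$ near it lies in $E_q$, and there (9) says that $h_j(b-t)=-h_q(t)$, which is affine in $t$. Thus $h_j$ has no kink at $a_j^k$.

It follows that $h_j$ is affine on $[0,a]$. It vanishes at $0$ and on $[a,a_j^T]$, so $h_j=0$. By (9) every other $h_i$ vanishes on $E_i$, and by (7) it is zero. □

The equality cases of (8) also give a converse, which is not in [10].

**Theorem 2** *Suppose that $N^-=\emptyset$ and (2) holds. If for some $k\in\{1,\dots,s-1\}$ no pair $q,p$ as in Theorem 1 satisfies (5), then (4) does not define a facet of $P$.* □

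**Example 1 (Continued)** Rule (A) for $i=1$ gives
$$5\lambda_1^3+(3\lambda_2^1+7\lambda_2^2+7\lambda_2^3)+(5\lambda_3^2+7\lambda_3^3)+(4\lambda_4^2+6\lambda_4^3)\le7 .$$
This inequality is listed as a facet in [10, Example 2]. However, (5) fails for $k=1$, so it is not one. The proof below shows that its tight points also satisfy
$$\lambda_1^3+3(\lambda_2^1+\lambda_2^2+\lambda_2^3)+\lambda_3^2+3\lambda_3^3+2\lambda_4^3=3 .$$
□

**Proof of Theorem 2** Let $\delta=a-a_j^k>0$. For $i\in M$ let $g_i$ be the grid function that agrees with $(f_i-\delta)^+$ at the breakpoints. We claim that the two functions agree on $E_i$.

Otherwise some point of $E_i$ is interior to a segment $[a_i^{p-1},a_i^p]$ on which $f_i-\delta$ takes both signs. Since $f_i\le\varphi$, we have $i\in I$ and $p\ge k_i$. If $p=k_i$, rule (B) must be in use. If $p>k_i$, the affine function $f_i(t)-(t-c)$ is nonpositive on the segment and vanishes at an interior point. In both cases $p>1$ and $f_i(t)=t-c$ on the whole segment. The sign of $f_i-\delta$ then changes at $c+\delta=b-a_j^k$, so the pair $i,p$ satisfies (5). This contradiction proves the claim.

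At a tight point, all steps of (8) are equalities. The first gives $y_i\in E_i$ for all $i\in M$. As $c>0$, the second shows that at most one of these $y_i$ exceeds $c$. So at most one $f_i(y_i)$ is nonzero, and their sum is $(a-y_j)^+$. By the claim, $\sum_{i\in M}g_i(y_i)=((a-y_j)^+-\delta)^+=(a_j^k-y_j)^+$, that is,
$$\min\{y_j,a_j^k\}+\sum_{i\in M}g_i(y_i)=a_j^k .$$
By (3) this defines a hyperplane in $\lambda$. It differs from the hyperplane of (4), because it contains the point with $y_j=a_j^k$ and all other $y_i=0$, which is not tight. The face of (4) thus has dimension at most $nT-2$. But $P$ has dimension $nT$, since by (2) it contains the origin and all unit vectors. □

The last two steps of (8) use only $c\ge0$ and $a+c=b'$. Allowing $a$ to lie between breakpoints yields the second family of Zhao and de Farias.

**Theorem 3** *Let $j$, $M$, $m_i$ and $b'$ be as above, and let $a,c$ now be any positive numbers with $a+c=b'$. Let $L\subseteq M$, and for $i\in L$ let $l_i\in K$ satisfy $a_i^{l_i-1}\ge c$. Then*
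$$\sum_{k\in K}\min\{a_j^k,a\}\lambda_j^k+\sum_{i\in L}\sum_{k=l_i}^T(a_i^k-c)\lambda_i^k-\sum_{i\in N^-}\sum_{k=m_i+1}^T(a_i^k-a_i^{m_i})\lambda_i^k\le a$$
*is valid for $P$.*

**Proof** The grid function of $j$ interpolates the concave function $\min\{t,a\}$, and so lies below it. For $i\in L$ the grid function is $0$ up to $a_i^{l_i-1}$ and at most $t-c$ from there on, so it lies below $(t-c)^+$. Now apply the last two steps of (8). □

Theorem 2 of [10] is, in its notation, the case $l_i=k_i$ and $c=a_L$. Its hypotheses give $a_j^{s-1}<a\le a_j^s$, so the coefficients agree after division by $a$.

## 4 Intersection with Semi-Continuous Constraints

We return to the notation of Theorem 1. Suppose that each $y_i$ must avoid an open interval $(a_i^{k_i^*-1},a_i^{k_i^*})$, where $k_i^*\in K$. Let $P_{SC}$ be the convex hull of the points of $S$ that meet these requirements.

**Theorem 4 (Zhao and de Farias [10, Theorem 12])** *For each $i\in I$ with $k_i=k_i^*$, replace $\alpha_i^k$ by $(a_i^k-c)^+/a$ for all $k\in K$. The resulting inequality (4) is valid for $P_{SC}$.*

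**Proof** For such an $i$, the new $f_i$ equals $\varphi$ outside the forbidden interval. Hence (8) still holds at every feasible point. □

## 5 Further Research

When $N^-=\emptyset$ and (2) holds, Theorems 1 and 2 determine exactly which inequalities (4) define facets. We have not treated facets for $N^-\neq\emptyset$, where the equality cases of (8) are a natural starting point. Nor have we treated the lifted cover inequalities of [10]. It would be interesting to know whether grid functions give necessary and sufficient facet conditions for them too.

## References

[1] E.M.L. Beale and J.A. Tomlin, "Special Facilities in a General Mathematical Programming System for Nonconvex Problems Using Ordered Sets of Variables," in J. Lawrence (Ed.), *Proceedings of the Fifth International Conference on Operational Research*, Tavistock, 1970, pp. 447-454.

[2] G.B. Dantzig, "On the Significance of Solving Linear Programming Problems with Some Integer Variables," *Econometrica* 28, 30-44 (1960).

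[3] R.E. Gomory and E.L. Johnson, "Some Continuous Functions Related to Corner Polyhedra, II," *Mathematical Programming* 3, 359-389 (1972).

[4] Z. Gu, G.L. Nemhauser, and M.W.P. Savelsbergh, "Sequence Independent Lifting in Mixed Integer Programming," *Journal of Combinatorial Optimization* 4, 109-129 (2000).

[5] A.B. Keha, I.R. de Farias Jr., and G.L. Nemhauser, "A Branch-and-Cut Algorithm without Binary Variables for Nonconvex Piecewise Linear Optimization," *Operations Research* 54, 847-858 (2006).

[6] G.L. Nemhauser and L.A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, 1988.

[7] J.-P.P. Richard and M. Tawarmalani, "Lifting Inequalities: A Framework for Generating Strong Cuts for Nonlinear Programs," *Mathematical Programming* 121, 61-104 (2010).

[8] R. Weismantel, "On the 0/1 Knapsack Polytope," *Mathematical Programming* 77, 49-68 (1997).

[9] L.A. Wolsey, "Valid Inequalities and Superadditivity for 0-1 Integer Programs," *Mathematics of Operations Research* 2, 66-77 (1977).

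[10] M. Zhao and I.R. de Farias Jr., "Branch-and-Cut for Separable Piecewise Linear Optimization: New Inequalities and Intersection with Semi-Continuous Constraints," preprint, November 29, 2010.

[11] M. Zhao and I.R. de Farias Jr., "The Piecewise Linear Optimization Polytope: New Inequalities and Intersection with Semi-Continuous Constraints," *Mathematical Programming* 141, 217-255 (2013).
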